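\documentclass[acmsmall,nonacm]{acmart}

\usepackage[T1]{fontenc}
\newtheorem{algo}{Algorithm}
\newcommand{\ALG}{\mathrm{HAR}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title[The Modified Harmonic Policy: A Proof by Flushing]{The Modified Harmonic Policy for Online Buffer Sharing is $(2+\ln n)$-Competitive: A Proof by Flushing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  In online buffer sharing, the $n$ output ports of a switch keep their queues in one memory with room for $B$ packets.
  Every nonempty queue sends one packet per time step.
  The switch must accept or reject each packet as it arrives, and aims to send as many packets as possible.

  Kesselman and Mansour (TCS 2004) obtained the competitive ratio $2+\ln n$ with their Harmonic policy.
  Addanki, Dallot, Kellerhals, Pacut and Schmid (2025) gave a faster variant, the Modified Harmonic policy, with a shorter analysis.
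  They split the packets of the optimum into three classes and construct an injection and a matching.

  This note proves their theorem without classifying or matching packets.
  We flush the buffer of the optimum once for every $B/(1+\ln n)$ packets that the policy sends.
  The flushed optimum then uses a port only when the policy does, and the ratio follows.
  The published rule does not test whether the buffer is full, and can overfill it.
  An appendix shows by an additional argument that the same ratio holds when this test is added.
\end{abstract}

\maketitle

\section{Introduction}

An instance of online buffer sharing consists of $n$ output ports, a buffer of integer capacity $B\ge1$, and a finite sequence of packets, each addressed to one port.
The buffer is initially empty.
An arriving packet is either rejected or appended to the queue of its port, where it stays until it is transmitted.
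The \emph{occupancy} of a queue is the number of packets in it.

At each time $t=1,2,\dots$ there is a \emph{step}, in which every port with a nonempty queue transmits one packet.
The other ports are \emph{idle} in that step.
Any number of packets may arrive between two steps, and the input fixes a total order on all arrivals and steps.

An \emph{online} policy decides on each packet before it sees the next one.
It is \emph{$c$-competitive} if, on every input, an optimal offline policy with a buffer of capacity $B$ accepts at most $c$ times as many packets.

Classical policies limit each queue by a fixed bound~\cite{Irland} or by a multiple of the free space~\cite{CH}.
Kesselman and Mansour~\cite{KM} let the limit depend on the rank of the queue instead.
They obtained the ratio $2+\ln n$, together with a lower bound of $\Omega(\log n/\log\log n)$ for deterministic policies.
We recall their rule in the form given in~\cite{ADKPS}.

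\begin{algo}[The Harmonic Policy]
  \label{alg:original}
  Reject a packet exactly when storing it would make some $i$ queues hold more than $\frac{B}{1+\ln n}\left(1+\frac12+\dots+\frac1i\right)$ packets together, for some $i\in\{1,\dots,n\}$.
\end{algo}

Addanki, Dallot, Kellerhals, Pacut and Schmid~\cite{ADKPS} replaced these $n$ tests by a single one.
Their proof of the ratio $2+\ln n$ for the resulting Modified Harmonic policy is the simplest earlier one that we know.
It divides the packets of the optimum into three classes.
Two classes are mapped injectively to packets of the policy, using an invariant with four cases.
The third is handled by a many-to-one matching that respects queue positions.
Matching also underlies the first analysis of the preemptive Longest Queue Drop policy, by Hahne, Kesselman and Mansour~\cite{HKM}.
Antoniadis, Englert, Matsakis and Vesel\'y~\cite[Section~3.1]{AEMV} recast that analysis as a proportional sharing of the profit of each step among the queues.

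In this note, we prove the theorem of~\cite{ADKPS}, for all $n$ and $B$ and with no additive constant, by one comparison of queue lengths.
We keep one observation from that work: a rejection reveals $B/(1+\ln n)$ stored packets that are about to leave (Section~\ref{sec:policy}).
The partition, the injection and the matching are all replaced by periodic flushes of the optimum's buffer (Section~\ref{sec:proof}).
Cutting a run into phases and altering the adversary's buffer are familiar devices, for example in paging~\cite{ST} and in packet scheduling~\cite{LSS}, respectively.
We have not seen them used in this way for Harmonic.

Sections~\ref{sec:policy} and~\ref{sec:proof} contain the whole proof for the rule as it is stated and analyzed in~\cite{ADKPS}, where only thresholds cause rejections.
That rule can store more than $B$ packets, so a switch must also reject when its buffer is full.
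Appendix~\ref{sec:full} treats this further case, which~\cite{ADKPS} does not consider, and obtains the same ratio.

\section{Rejections of the Harmonic Policy}
\label{sec:policy}

We recall the policy of~\cite{ADKPS} and isolate the one property of it that we need.

\begin{definition}[Thresholds]
  Let $T_1=B/(1+\ln n)$, and let $T_k=T_1/k$ for $k=2,\dots,n$.
\end{definition}

\begin{algo}[The Modified Harmonic Policy]
  \label{alg:modified}
  Suppose that a packet arrives at a queue of occupancy $\ell$.
  If $\ell\ge T_1$, reject it.
  Otherwise test it against the smallest threshold $T_k>\ell$: reject it if storing it would leave more than $k$ queues with occupancy at least $T_k$, and accept it if not.
\end{algo}

From now on, ``Harmonic'' means Algorithm~\ref{alg:modified}.
The thresholds need not be integers.

\begin{lemma}
  \label{lem:reject}
  Suppose that Harmonic rejects a packet for port $q$, and that $q$ is idle in a later step $t$.
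  Then Harmonic transmits at least $T_1$ packets after the rejection, up to and including step $t$.
\end{lemma}

\begin{proof}
  Let $\ell$ be the occupancy of $q$ at the rejection.
  Port $q$ transmits these $\ell$ packets before it is idle, so the period in question has at least $\ell+1$ steps.
  If $\ell\ge T_1$, we are done.

  Otherwise the packet was tested against some $T_k$.
  A queue can reach $T_k$ only from the occupancy $\lceil T_k\rceil-1\in[\ell,T_k)$, at which packets are tested against $T_k$ as well.
  Hence there are never more than $k$ queues with occupancy at least $T_k$.
  The rejection therefore means that there are exactly $k$ such queues and that $\ell+1\ge T_k$.
  In the next $\ell+1$ steps, these queues transmit at least $k\cdot T_k=T_1$ packets.
\end{proof}

\section{A Flushing Proof for the Competitive Ratio}
\label{sec:proof}

We now prove the main theorem of Addanki et al.~\cite{ADKPS}.

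\begin{theorem}
  \label{th:main}
  For all $n$ and $B$, Algorithm~\ref{alg:modified} has competitive ratio at most $2+\ln n$.
\end{theorem}

\begin{proof}
  Let $\ALG$ and $\OPT$ be the numbers of packets accepted by Harmonic and by an optimal offline policy.
  \emph{Mark} each step in which the total number of packets transmitted by Harmonic reaches or passes a new positive multiple of $T_1$.
  At most $\ALG/T_1$ steps are marked, and every run of consecutive steps in which Harmonic transmits at least $T_1$ packets contains a marked step.

  Replay the decisions of the optimum, but \emph{flush} its buffer, discarding all contents, immediately before each marked step.
  Flushing only shortens queues, so each flush discards at most $B$ packets.
  In total, the replay discards at most $B\cdot\ALG/T_1=(1+\ln n)\cdot\ALG$ packets.

  Suppose that port $q$ is idle under Harmonic in step $t$.
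  Consider the period from the latest flush (or from the start, if there is none) until step $t$.
  Harmonic rejects no packet for $q$ in this period: by Lemma~\ref{lem:reject}, such a rejection would be followed by a marked step no later than $t$, and hence by another flush.
  So the queue of $q$ in the replay begins the period empty and receives only packets that Harmonic accepts too.
  Throughout the period it is thus no longer than Harmonic's queue, and $q$ is idle in step $t$ of the replay as well.

  It follows that the replay transmits at most $\ALG$ packets.
  Every packet that it accepts is transmitted or discarded, so $\OPT\le\ALG+(1+\ln n)\cdot\ALG$.
\end{proof}

\paragraph*{The original policy}
If $T_1\ge1$, the same proof gives the ratio $1+B/\lfloor T_1\rfloor$ for Algorithm~\ref{alg:original}, which is $2+\ln n$ up to the rounding of $T_1$.
(If $T_1<1$, that rule accepts nothing.)
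It suffices to check Lemma~\ref{lem:reject} with $\lfloor T_1\rfloor$ in place of $T_1$.
Let $y_1\ge\dots\ge y_n$ be the occupancies that storing the rejected packet would have produced, and let $i$ be the least index with $y_1+\dots+y_i>T_1+\dots+T_i$.
Then $y_i>T_i$.
The constraints held before the arrival, so $q$ is among these $i$ queues and $\ell+1\ge y_i$.
In the next $\ell+1$ steps they transmit at least $iy_i-1\ge\lfloor T_1\rfloor$ packets.

\appendix

\section{Rejections at a Full Buffer}
\label{sec:full}

The thresholds of Algorithm~\ref{alg:modified} do not enforce the capacity $B$.
For $n=2$ and $B=100$ we have $59<T_1<60$, so one queue may grow to $60$ packets and the other to $59$.
The \emph{capped} policy rejects a packet if the buffer is full, and follows Algorithm~\ref{alg:modified} otherwise.

\begin{theorem}
  \label{th:capped}
  For all $n$ and $B$, the capped policy has competitive ratio at most $2+\ln n$.
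\end{theorem}

Lemma~\ref{lem:reject} and its proof remain valid for rejections caused by a threshold.
For the other rejections, we use the fact that a full buffer is spread over many queues.

\begin{lemma}
  \label{lem:full}
  If the buffer of the capped policy is full, then for every integer $L\ge1$ the policy transmits at least $\min\{T_1,\,nL/(2+\ln n)\}$ packets in the next $L$ steps.
\end{lemma}

\begin{proof}
  Let $x_1\ge\dots\ge x_n$ be the occupancies, and let $m=\lceil T_1\rceil-1$.
  The policy transmits at least $f=\sum_i\min\{x_i,L\}$ packets in the next $L$ steps, so we may assume $f\le m$.
  Let $r$ be the number of queues with $x_i>L$.
  As $f<T_1\le B$, we have $1\le r\le rL\le f\le m$.
  It suffices to show that $r\ge n/(2+\ln n)$.

  We first bound the occupancies.
  Clearly $x_1\le m+1$.
  For positive integers $k<n$ and $\ell$,
  \begin{equation}
    \label{eq:corner}
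    0\le m-k\ell<\min\{k,\ell\}\quad\Longrightarrow\quad x_{k+1}\le\ell .
  \end{equation}
  Indeed, the hypothesis says that $T_{k+1}\le\ell<T_k\le\ell+1$, so a queue grows beyond $\ell$ only if this leaves at most $k$ queues longer than $\ell$.
  Now let $1\le j<r$ and $a=\lfloor m/j\rfloor\ge1$.
  \begin{itemize}
  \item
    If $m=j^2-1$, then \eqref{eq:corner} with $(k,\ell)=(j-1,j+1)$ gives $x_{j+1}\le x_j\le j+1=a+2$.
  \item
    If $m<(j+1)a$, then \eqref{eq:corner} with $(k,\ell)=(j,a)$ gives $x_{j+1}\le a$.
  \item
    Otherwise $(j+1)a\le m<j(a+1)$, so $j\ge a+1$ and $m\ge(a+1)^2-1$.
    Equality in the last bound would force $j=a+1$, which is the first case.
    Hence $k=\lfloor m/(a+1)\rfloor$ satisfies $a+1\le k<j$, and \eqref{eq:corner} with $\ell=a+1$ gives $x_{j+1}\le x_{k+1}\le a+1$.
  \end{itemize}
  Thus $x_{j+1}-1\le m/j$, except that one index $j\ge2$ may exceed this bound by at most $1$.
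  The index $j=1$ falls in the second case and has $1$ to spare.
  Writing $y=1+\sum_{j=1}^{r-1}1/j$, we obtain
  \[
    m(1+\ln n)<B=f+\sum_{i=1}^{r}(x_i-L)\le m+\sum_{i=1}^{r}(x_i-1)\le m(1+y).
  \]
  So $\ln n<y$.
  Since $e^z/(2+z)$ increases for $z\ge0$, it follows that $n/(2+\ln n)<e^y/(2+y)$.
  For $r=1,2,3,4$, the last quantity is below $0.91$, $1.85$, $2.71$ and $3.52$, respectively.
  For $r\ge5$ we have $2+y>5$ and $e^y\le e^{1+\gamma}r<5r$, where $\gamma<0.58$ is Euler's constant.
  In all cases $e^y/(2+y)<r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:capped}]
  We show that every step $t$ is the last step of a time window in which the optimum transmits at most $2+\ln n$ times as many packets as the capped policy.
  Choosing such windows backwards from the final transmission partitions the steps and proves the theorem.

  Consider the last rejection by the policy whose port is idle, under the policy, in some later step $t'\le t$.
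  Start the window just after that arrival, or at the beginning of the input if there is no such rejection.
  Let $L\ge1$ be the number of steps in the window, and let $h$ be the number of packets that the policy transmits in it.

  Call a packet \emph{new} if it arrives in the window, and fix a port.
  By its last idle step in the window, if there is one, the policy has accepted and transmitted every new packet addressed to this port so far.
  In all remaining steps of the window, the policy transmits on this port.
  Summing over the ports, the optimum transmits at most $h$ new packets in the window.

  If the window starts at the beginning of the input, all packets are new and we are done.
  Otherwise the optimum transmits at most $\min\{h+B,\,nL\}$ packets in the window.
  Lemma~\ref{lem:reject} or Lemma~\ref{lem:full}, applied to the chosen rejection, gives $h\ge T_1$ or $h\ge nL/(2+\ln n)$.
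  In both cases $\min\{h+B,\,nL\}\le(2+\ln n)\cdot h$.
\end{proof}

\end{document}
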